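\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[margin=0.96in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Free}{Free}
\DeclareMathOperator{\Wet}{Wet}
\DeclareMathOperator{\Dry}{Dry}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\begin{document}
\title[Gaussian capillarity in convex sets]{Bobkov's inequality and Gaussian capillarity in convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the Gaussian capillarity problem in the class of convex containers with a non-wetting wall. Let $E$ be a subset of a convex set $K\subset\R^n$, with prescribed Gaussian measures $0<\gamma(E)<\gamma(K)<1$. Count the Gaussian perimeter of $E$ with weight $1$ inside $K$ and with weight $\lambda\in[0,1]$ on $\partial K$. This energy is least when $K$ is a half-space and $E$ is cut from it by a hyperplane at Young's angle. For $0<\lambda<1$ there are no other optimizers, and a dimension-free stability estimate holds. The cases $\lambda=0$ and $\lambda=1$ are the Bakry--Ledoux inequality for convex sets and the Gaussian isoperimetric inequality. We also obtain a sharp Bobkov inequality with a trace term on convex sets, and the exact lower bound for $\gamma(E_r\cap K_s)$ when $E$ and $K$ are enlarged by different radii.
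\end{abstract}
\maketitle

\section{Bobkov's inequality with a boundary term}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, let $\Phi$ and $\varphi$ be the normal distribution function and density, and put $I=\varphi\circ\Phi^{-1}$. Bobkov \cite{Bob} proved that smooth functions $f:\R^n\to[0,1]$ satisfy
\begin{align}\label{bob}
\int\sqrt{I^2(f)+|\nabla f|^2}\,d\gamma\ \ge\ I\Big(\int f\,d\gamma\Big).
\end{align}
This is a functional form of the isoperimetric theorem of Borell \cite{Bor} and Sudakov--Tsirelson \cite{ST}. By the work of Bakry and Ledoux \cite{BL}, it remains true when $\gamma$ is conditioned on a convex set. Barthe and Ivanisvili \cite{BI} derived \eqref{bob} by dynamic programming from a sharp inequality on half-lines,
\begin{align}\label{BI}
\int_{-\infty}^t\sqrt{I^2(f)+(f')^2}\,d\gamma\ \ge\ B\Big(t,f(t),\int_{-\infty}^t f\,d\gamma\Big).
\end{align}
Their Bellman function $B$, recalled in \eqref{B} below, is the Gaussian length of the slanted side of a truncated half-plane. In \cite{BI} it is an auxiliary object, which disappears as $t\to\infty$.

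We show that $B$ solves an isoperimetric problem in which the half-line is replaced by an arbitrary convex set of the same measure. From now on $n\ge2$; the inequalities for $n=1$ follow by adding a variable. Let $\gamma^+$ be the Hausdorff measure $\mathcal H^{n-1}$ multiplied by the density of $\gamma$. For an open convex set $K$ and a set $E\subset K$ of locally finite perimeter in $\R^n$, with reduced boundary $\partial^*E$, put
\[
\Free=\gamma^+(\partial^*E\cap K),\qquad \Wet=\gamma^+(\partial^*E\cap\partial K),\qquad \Dry=\gamma^+(\partial K\setminus\partial^*E).
\]
Then $\Free+\lambda\Wet$ is the capillary energy of the drop $E$ in the container $K$.

A \emph{$\lambda$-wedge} is a pair $(K,E)=(H,H\cap H')$, where $H$ and $H'$ are half-spaces whose outer unit normals have inner product $\lambda$. Let $Z,N$ be independent standard normal variables. For $|\lambda|\le1$ set
\[
W_\lambda=\lambda Z+\sqrt{1-\lambda^2}\,N,\qquad F_\lambda(t,c)=\PP(Z<t,\ W_\lambda<c).
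\]
The energy of the $\lambda$-wedge with measures $\Phi(t)$ and $y\in(0,\Phi(t))$ is, for $|\lambda|<1$,
\begin{align}\label{J}
J_\lambda(t,y)=\varphi(c)\,\Phi\Big(\frac{t-\lambda c}{\sqrt{1-\lambda^2}}\Big)+\lambda\,\varphi(t)\,\Phi\Big(\frac{c-\lambda t}{\sqrt{1-\lambda^2}}\Big),\qquad\text{where } F_\lambda(t,c)=y.
\end{align}
We define $J_{\pm1}$ by continuity. Thus $J_0=\Phi(t)I(y/\Phi(t))$ and $J_1=I(y)$.

\begin{theorem}\label{main}
Let $K\subset\R^n$ be open and convex with $\gamma(K)=\Phi(t)$, $t\in\R$. Let $E\subset K$ have locally finite perimeter and measure $y\in(0,\Phi(t))$. Then for every $0\le\lambda\le1$,
\begin{align}\label{cap}
\Free+\lambda\Wet\ \ge\ J_\lambda(t,y).
\end{align}
Suppose that $0<\lambda<1$. Then equality holds if and only if $(K,E)$ is a $\lambda$-wedge up to null sets. Moreover, if $\delta$ is the difference of the two sides of \eqref{cap}, there are half-spaces $H,H'$ with
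\begin{align}\label{stab}
\gamma(K\triangle H)+\gamma\big(E\triangle(H\cap H')\big)\le C(\lambda,t,y)\,\delta^{1/4},
\end{align}
where the constant does not depend on $n$.
\end{theorem}

For $\lambda=0$ this is the Bakry--Ledoux inequality in $K$, and for $\lambda=1$ it is the Gaussian isoperimetric inequality. The left side of \eqref{cap} is affine in $\lambda$, while the right side is strictly concave. So each intermediate case is strictly stronger than the corresponding combination of these two theorems. Convexity of $K$ cannot be dropped for any $\lambda\in[0,1)$, and \eqref{cap} fails for every $\lambda\in(-1,0)$; see Section~\ref{remarks}.

Using all values of $\lambda$, one can decrease the three interfaces at the same time.

\begin{corollary}\label{three}
For $K$ and $E$ as in Theorem~\ref{main} there are half-spaces $H,H'$ with $\gamma(H)=\gamma(K)$ and $\gamma(H\cap H')=\gamma(E)$ such that each of $\Free$, $\Wet$ and $\Dry$ is no larger for $(H,H\cap H')$ than for $(K,E)$.
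\end{corollary}

The functional form extends \eqref{BI} to convex sets.

\begin{corollary}\label{func}
Let $K$ be open and convex with $\gamma(K)=\Phi(t)$, let $f:\R^n\to(0,1)$ be $C^1$, and put $y=\int_Kf\,d\gamma$. For $0\le\lambda\le1$,
\begin{align}\label{trace}
\int_K\sqrt{I^2(f)+|\nabla f|^2}\,d\gamma+\lambda\int_{\partial K}f\,d\gamma^+\ \ge\ J_\lambda(t,y).
\end{align}
In particular, if $x:=\varphi(t)^{-1}\int_{\partial K}f\,d\gamma^+$ satisfies $x\le y/\Phi(t)$, then the first integral is at least $B(t,x,y)$. For $0<\lambda<1$, equality holds in \eqref{trace} if and only if $K=\{\langle z,\nu\rangle<t\}$ with $|\nu|=1$ and $f(z)=\Phi(\langle a,z\rangle+b)$ on $K$, where $\langle a,\nu\rangle=-\lambda\sqrt{1+|a|^2}$.
\end{corollary}

We deduce \eqref{cap} from an inequality for neighborhoods $D_r=\{z:\dist(z,D)\le r\}$.

\begin{theorem}\label{enl}
Let $K\subset\R^n$ be convex, let $E\subset K$ be Borel, and let $0\le\lambda<1$ and $t,c\in\R$. If $\gamma(K)\ge\Phi(t)$ and $\gamma(E)\ge F_\lambda(t,c)$, then for all $r\ge0$,
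\begin{align}\label{two}
\gamma(E_r\cap K_{\lambda r})\ \ge\ F_\lambda(t+\lambda r,\,c+r).
\end{align}
A $\lambda$-wedge of measures $\Phi(t)$ and $F_\lambda(t,c)$ gives equality. If $\lambda,r>0$, and both hypotheses and \eqref{two} are equalities, then $(K,E)$ is a $\lambda$-wedge up to null sets.
\end{theorem}

Taking $\lambda=s/r$, we obtain the least possible value of $\gamma(E_r\cap K_s)$ for $s<r$. For $s\ge r$ this set is $E_r$, and the problem is the classical one. Two consequences concern joint concentration.

\begin{corollary}\label{joint}
{\rm(i)} Let $K,L$ be convex with $\gamma(K)=\Phi(t)$, $\gamma(L)=\Phi(c)$ and $\gamma(K\cap L)\ge F_\lambda(t,c)$, where $0\le\lambda<1$. If $r,s\ge0$, $\lambda r\le s$ and $\lambda s\le r$, then
\[
\gamma(K_s\cap L_r)\ge F_\lambda(t+s,c+r).
\]

{\rm(ii)} Let $0<u<v$. Let $f:\R^n\to\R$ be $\sqrt u$-Lipschitz, let $g:\R^n\to\R$ be convex and $\sqrt v$-Lipschitz, and let $\beta$ be a real Brownian motion. If $a,b\in\R$ satisfy $\gamma(g\le0)\ge\PP(\beta_v\le a)$ and $\gamma(\max(f,g)\le0)\ge\PP(\beta_v\le a,\ \beta_u\le b)$, then
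\[
\gamma\big(\max(f,g)\le h\big)\ge\PP(\beta_v\le a+h,\ \beta_u\le b+h)\qquad\text{for all } h\ge0.
\]
\end{corollary}

With $s=r$, part (i) says that among positively correlated convex sets with given $\gamma(K)$, $\gamma(L)$ and $\gamma(K\cap L)$, two half-spaces minimize $\gamma(K_r\cap L_r)$. Part (ii) gives a sharp concentration inequality for the maximum of a Gaussian vector whose coordinates are split into two groups, with variances at most $u$ and $v$.

When $K$ is a half-space, \eqref{cap} is essentially \eqref{BI}. For $\lambda=0$, minimizers in half-spaces and slabs were studied by Rosales \cite{Ros}. For Lebesgue measure, half-spaces are extremal \emph{outside} convex sets, by Choe, Ghomi and Ritor\'e \cite{CGR} and, for the capillary energy, by Fusco, Julin, Morini and Pratelli \cite{FJMP}. Trace Sobolev inequalities were optimized over Euclidean domains by Maggi and Villani \cite{MV}. The sets $E$, $K\setminus E$ and $\R^n\setminus K$ form a cluster, as in the Gaussian double bubble theorem of Milman and Neeman \cite{MN} and its recent extensions to unequal weights \cite{Qin} and to manifolds \cite{LG}. The weights in those theorems admit a triple junction, and so obey the triangle inequality. Our weights $1,\lambda,0$ violate it for $\lambda<1$.

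The next section contains the proofs. They follow a known scheme, in which a profile is evaluated along the heat flow and the gradient is controlled by a reverse isoperimetric inequality. The scheme goes back to \cite{BL}; it was used for stability in \cite{MoN,Eld} and for clusters in \cite{LG}. The new ingredient is the reverse inequality for pairs, Lemma~\ref{moment}, whose right side is the function $B$. The underlying control problem is described in the last section.

\section{The proof: admissible controls and the Bellman equation}

Fix $t\in\R$ and $0<y<\Phi(t)$. For $|\lambda|<1$ write $\sigma=\sqrt{1-\lambda^2}$. The equation $F_\lambda(t,c)=y$ has a unique solution $c$, which is smooth in $(\lambda,t,y)$ by the implicit function theorem. The two sides of the planar wedge $D=\{Z<t,\ W_\lambda<c\}$ have Gaussian lengths
\begin{align}\label{sides}
\partial_1F_\lambda=\varphi(t)\,x,\quad x:=\Phi\Big(\frac{c-\lambda t}{\sigma}\Big),\qquad\text{and}\qquad \partial_2F_\lambda=A:=\varphi(c)\,\Phi\Big(\frac{t-\lambda c}{\sigma}\Big).
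\end{align}
So $x$ is the wetted fraction of the wall. By the divergence theorem,
\begin{align}\label{bary}
-\E\big[(Z,N)\1_D\big]=\varphi(t)x\,(1,0)+A\,(\lambda,\sigma).
\end{align}
Hence $J_\lambda=A+\lambda\varphi(t)x=-\E[W_\lambda\1_D]$, that is,
\begin{align}\label{Jmax}
J_\lambda(t,y)=\max\big\{-\E[W_\lambda\1_{D'}]\ :\ D'\subset\{Z<t\},\ \PP(D')=y\big\}.
\end{align}
The right side is continuous on $[-1,1]$, so \eqref{Jmax} also holds for $\lambda=\pm1$. For $0\le x\le1$ define
\begin{align}\label{B}
B(t,x,y)=\max_{|\alpha|\le1}\big\{J_\alpha(t,y)-\alpha\varphi(t)x\big\}.
\end{align}
The first lemma identifies $B$ with the function in \cite{BI}. It can be read off from the computations there, but we include a short proof.

\begin{lemma}\label{profile}
For fixed $t$ and $y$, the function $x=x(\lambda)$ in \eqref{sides} is a decreasing bijection from $(-1,1)$ to $(0,1)$, with $x(0)=y/\Phi(t)$, and $\partial_\lambda J_\lambda=\varphi(t)x(\lambda)$. In particular, $\lambda\mapsto J_\lambda$ is strictly concave on $[-1,1]$. For $x=x(\lambda)$, the maximum in \eqref{B} is attained only at $\alpha=\lambda$, and $B(t,x,y)=A$.
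\end{lemma}

\begin{proof}
With $p=\Phi^{-1}(x)$ we have $D=\{Z<t,\ N<p+\frac\lambda\sigma(t-Z)\}$. The measure of this set increases strictly in $p$ and in $\lambda$. For fixed $p$, it tends to $\Phi(t)$ as $\lambda\to1$ and to $0$ as $\lambda\to-1$. This gives the first assertion.

Next, $J_\lambda=\E[(c-W_\lambda)_+\1_{Z<t}]-cy$, and the partial derivative of this expression in $c$ is $F_\lambda(t,c)-y=0$. Therefore, by \eqref{bary},
\[
\partial_\lambda J_\lambda=-\E\Big[\Big(Z-\frac\lambda\sigma N\Big)\1_D\Big]=\varphi(t)x.
\]
The remaining assertions follow.
\end{proof}

The next lemma is the step which needs convexity. It uses Ehrhard's inequality \cite{Ehr}: for convex sets $C_0,C_1$ of positive measure and $0<\theta<1$,
\[
\Phi^{-1}\big(\gamma((1-\theta)C_0+\theta C_1)\big)\ge(1-\theta)\Phi^{-1}(\gamma(C_0))+\theta\,\Phi^{-1}(\gamma(C_1)).
\]

\begin{lemma}\label{moment}
Let $K$ be convex with $\gamma(K)=\Phi(t)$, and let $E\subset K$ have measure $y\in(0,\Phi(t))$. Then for all $0\le x\le1$,
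\begin{align}\label{reverse}
\Big|\int_K(\1_E-x)\,\xi\,d\gamma(\xi)\Big|\le B(t,x,y).
\end{align}
More precisely, let $e$ be a unit vector, write $s=\langle\xi,e\rangle$, and choose $H'=\{s<b\}$ with $\gamma(K\cap H')=y$. There is $\alpha\in[-1,1]$ such that
\begin{align}\label{precise}
-\int_K(\1_E-x)\,s\,d\gamma+\int_{E\triangle(K\cap H')}|s-b|\,d\gamma\ \le\ J_\alpha(t,y)-\alpha\varphi(t)x.
\end{align}
If $K$ is a half-space with outer unit normal $\nu$, one can take $\alpha=\langle\nu,e\rangle$.
\end{lemma}

\begin{proof}
It suffices to prove \eqref{precise}, and we may assume that $K$ is open. The sets $E$ and $K\cap H'$ have equal measure, so the second integral in \eqref{precise} equals $\int(\1_E-\1_{K\cap H'})s\,d\gamma$. Thus the left side of \eqref{precise} is
\begin{align}\label{Q}
Q(K):=-\int_K(\1_{H'}-x)s\,d\gamma=\int_K\big[(1-x)(b-s)_++x(s-b)_+\big]d\gamma-b\big(y-x\Phi(t)\big).
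\end{align}
If $K$ is a half-space and $\alpha=\langle\nu,e\rangle$, then $-\int_{K\cap H'}s\,d\gamma=J_\alpha(t,y)$ by \eqref{Jmax}, and $\int_Ks\,d\gamma=-\alpha\varphi(t)$. So \eqref{precise} is an equality.

Suppose that $K$ is not a half-space. Being convex and different from $\R^n$, it contains no half-space, even up to a null set. Hence $y<\Phi(b)$ and $\Phi(t)-y<1-\Phi(b)$, which gives
\[
\max\big(0,\Phi(t)+\Phi(b)-1\big)<y<\min\big(\Phi(t),\Phi(b)\big).
\]
The two bounds are $F_{-1}(t,b)$ and $F_1(t,b)$, so $F_\alpha(t,b)=y$ for some $|\alpha|<1$. Let $K^*$ be a half-space of measure $\Phi(t)$ whose outer unit normal has inner product $\alpha$ with $e$. Then $\gamma(K^*\cap H')=y$, and it remains to show that $Q(K)\le Q(K^*)$.

Let $k(s)$ be the $(n-1)$-dimensional Gaussian measure of the section of $K$ at height $s$. For $K^*$ this measure is $\Phi(\ell(s))$, where $\ell(s)=(t-\alpha s)/\sqrt{1-\alpha^2}$. The difference $g=k-\Phi(\ell)$ satisfies
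\[
\int_{-\infty}^bg\varphi\,ds=\int_b^\infty g\varphi\,ds=0 .
\]
Since $\ell$ is affine, Ehrhard's inequality shows that $\{g\ge0\}$ is an interval. By the last display this interval meets both $(-\infty,b)$ and $(b,\infty)$, so it contains $b$. Let $b'$ be its right endpoint. If $b'=\infty$, then $g=0$ almost everywhere on $(b,\infty)$. Otherwise
\[
\int_b^\infty(s-b)\,g\varphi\,ds=\int_b^\infty(s-b')\,g\varphi\,ds\le0,
\]
because the last integrand is nonpositive. In both cases $\int(s-b)_+g\varphi\le0$, and in the same way $\int(b-s)_+g\varphi\le0$. Now \eqref{Q} gives $Q(K)\le Q(K^*)$.
\end{proof}

Fix $0\le\lambda<1$, a convex set $K$, and $E\subset K$ with $0<\gamma(E)<\gamma(K)<1$. For $\tau>0$ and $z\in\R^n$ put
\[
w(\tau,z)=\gamma\Big(\frac{K-z}{\sqrt\tau}\Big),\qquad y(\tau,z)=\gamma\Big(\frac{E-z}{\sqrt\tau}\Big).
\]
These functions are smooth, satisfy $0<y<w<1$, and are annihilated by $\mathcal L=\frac12\Delta-\partial_\tau$. Define $t,c,x,A$ as functions of $(\tau,z)$ by $\Phi(t)=w$, $F_\lambda(t,c)=y$ and \eqref{sides}. At $(\tau,z)=(1,0)$ they are the quantities attached to $(K,E)$. Note that
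\begin{align}\label{diff}
dw=\varphi(t)\,dt,\qquad dy=x\,dw+A\,dc.
\end{align}
The vectors $\sqrt\tau\,\nabla w$ and $\sqrt\tau\,\nabla y$ are the integrals of $\xi\,d\gamma(\xi)$ over the two rescaled sets. Among sets of measure $\Phi(t)$, the norm of this integral is largest for half-spaces, where it equals $\varphi(t)$. This gives the first of the bounds
\begin{align}\label{grad}
\tau|\nabla t|^2\le1,\qquad \tau|\nabla c|^2\le1.
\end{align}
The second is \eqref{reverse} for the rescaled sets, since $A\nabla c=\nabla y-x\nabla w$ and $A=B(t,x,y)$. Consequently, for every $\rho\ge0$,
\[
\Psi_\rho:=\lambda\,\partial_1F_\lambda(t+\lambda\rho,c+\rho)\,\big(1-\tau|\nabla t|^2\big)+\partial_2F_\lambda(t+\lambda\rho,c+\rho)\,\big(1-\tau|\nabla c|^2\big)\ \ge\ 0.
\]

\begin{lemma}\label{HJB}
Let $r>0$ and $\rho=r/\sqrt\tau$. Put $U=F_\lambda(t+\lambda\rho,c+\rho)$ and $V=J_\lambda(t,y)/\sqrt\tau$. Then
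\[
\mathcal LU=\frac{\rho}{2\tau}\,\Psi_\rho,\qquad \mathcal LV=\frac1{2\tau^{3/2}}\,\Psi_0 .
\]
\end{lemma}

\begin{proof}
Write $W=W_\lambda$. Let $\psi(v)$ be either $-v$ or $e^{-\rho v-\rho^2/2}$, with $\rho$ fixed for the moment, and set
\begin{align}\label{R}
R(w,y)=\E\big[\psi(W)\1_{Z<t,\,W<c}\big],\qquad S(t,c)=\E\big[\psi'(W)\1_{Z<t,\,W<c}\big].
\end{align}
In the first case $R=J_\lambda$ and $S=-F_\lambda$. In the second case, a translation of the Gaussian measure gives $R=F_\lambda(t+\lambda\rho,c+\rho)$ and $S=-\rho F_\lambda(t+\lambda\rho,c+\rho)$.

By \eqref{diff}, the partial derivatives of $R$ are
\begin{align}\label{Rw}
R_y=\psi(c),\qquad R_w=\E\big[(\psi(W)-\psi(c))\1_{W<c}\ \big|\ Z=t\big]\ge0.
\end{align}
Given $Z=t$ we have $W=\lambda t+\sigma N$. Hence
\[
dR_y=\psi'(c)\,dc,\qquad dR_w=\lambda\,\E\big[\psi'(W)\1_{W<c}\ \big|\ Z=t\big]\,dt-\psi'(c)\,x\,dc.
\]
The Hessian of $R$ in the variables $(w,y)$ is the quadratic form $dR_w\,dw+dR_y\,dy$. Its mixed terms cancel by \eqref{diff}, and we are left with
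\begin{align}\label{hess}
d^2R=\lambda\,\partial_1S\,(dt)^2+\partial_2S\,(dc)^2.
\end{align}
Since $\mathcal Lw=\mathcal Ly=0$, it follows that $\mathcal L[R(w,y)]=\frac12\big(\lambda\,\partial_1S\,|\nabla t|^2+\partial_2S\,|\nabla c|^2\big)$.

It remains to account for the explicit dependence on $\tau$. For $U$ it adds $\frac\rho{2\tau}(\lambda\partial_1F_\lambda+\partial_2F_\lambda)$, evaluated at $(t+\lambda\rho,c+\rho)$. For $V$ it adds $\frac12\tau^{-3/2}J_\lambda$, and $J_\lambda=(\lambda\partial_1F_\lambda+\partial_2F_\lambda)(t,c)$.
\end{proof}

\subsection{The proof of the inequality for neighborhoods}\label{sec-enl}
In \eqref{R}, the exponential $\psi(W)$ is integrated over a set of probability $y$. Since $\psi$ is decreasing, for $y=F_\lambda(t,c)$ and $\rho\ge0$ we have
\begin{align}\label{shift}
F_\lambda(t+\lambda\rho,c+\rho)\le\min\big\{\Phi(t+\lambda\rho),\ \Phi(\Phi^{-1}(y)+\rho)\big\}.
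\end{align}
To prove \eqref{two}, let $r>0$ and shrink $E$ so that $\gamma(E)=F_\lambda(t,c)$. If $\gamma(K)=1$, then $K=\R^n$, and \eqref{two} follows from \eqref{shift} and the Gaussian isoperimetric inequality. Otherwise we may assume that $\gamma(K)=\Phi(t)$, because by \eqref{Rw} the right side of \eqref{two} is nondecreasing in $w=\Phi(t)$ for fixed $y$.

Let $(X_\theta)_{0\le\theta\le1}$ be a standard Brownian motion in $\R^n$. The function $U$ is bounded and $\mathcal LU\ge0$. So It\^o's formula and localization give, for $T<1$,
\begin{align}\label{ito}
\E\,U(1-T,X_T)=U(1,0)+\E\int_0^T\mathcal LU(1-\theta,X_\theta)\,d\theta.
\end{align}
We claim that $U(1-T,X_T)\to0$ as $T\to1$ whenever $X_1\notin E_r\cap K_{\lambda r}$. Put $\tau=1-T$. If $X_1\notin E_r$, there is $r'>r$ such that $\dist(X_T,E)\ge r'$ for $T$ close to $1$. Then $y(\tau,X_T)\le\gamma(|\xi|\ge r'/\sqrt\tau)$. Since $\Phi^{-1}(\gamma(|\xi|\ge v))\sim-v$ as $v\to\infty$, we get $\Phi^{-1}(y)+r/\sqrt\tau\to-\infty$. If $X_1\notin K_{\lambda r}$, the same argument gives $t+\lambda r/\sqrt\tau\to-\infty$. In both cases the claim follows from \eqref{shift}.

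Since $0\le U\le1$, letting $T\to1$ in \eqref{ito} gives
\begin{align}\label{defU}
\gamma(E_r\cap K_{\lambda r})\ \ge\ U(1,0)+\E\int_0^1\mathcal LU(1-\theta,X_\theta)\,d\theta\ \ge\ U(1,0).
\end{align}
This is \eqref{two}. For a $\lambda$-wedge we have $E_r\cap K_{\lambda r}\subset H'_r\cap H_{\lambda r}$, so equality holds.

\subsection{The proof of the capillary inequality}
By continuity we may assume that $\lambda<1$. Let $f\in C_c^\infty(\R^n)$ with $0\le f\le1$, and put $E^a=K\cap\{f>a\}$ and $f_r(z)=\max_{|h|\le r}f(z+h)$. Then $(E^a)_r\subset\{f_r\ge a\}$, and $f_r=f+r|\nabla f|+O(r^2)$ uniformly. By the local Steiner formula for $K$, as $r\to0$,
\begin{align*}
\int_0^1\big[\gamma((E^a)_r\cap K_{\lambda r})-\gamma(E^a)\big]da&\le\int_{K_{\lambda r}}f_r\,d\gamma-\int_Kf\,d\gamma\\
&=r\Big(\int_K|\nabla f|\,d\gamma+\lambda\int_{\partial K}f\,d\gamma^+\Big)+o(r).
\end{align*}
The integrand on the left is nonnegative, and the derivative of $F_\lambda(t+\lambda r,c+r)$ at $r=0$ is $J_\lambda$. So \eqref{two} and Fatou's lemma give
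\begin{align}\label{coarea}
\int_{\{a\in(0,1)\,:\ 0<\gamma(E^a)<\Phi(t)\}}J_\lambda\big(t,\gamma(E^a)\big)\,da\le\int_K|\nabla f|\,d\gamma+\lambda\int_{\partial K}f\,d\gamma^+.
\end{align}

Now let $E$ be as in Theorem~\ref{main}, and let $\Omega=K\cap\{|z|<M\}$ with $M$ large. Dilate $E\cap\Omega$ slightly about a point of $\Omega$ and mollify. This produces smooth functions $0\le g_j\le1$ which converge to $\1_E$ in $L^1(\Omega)$, with convergence of the total variations in $\Omega$. Under this convergence, integrals of bounded continuous functions against the variation measures converge, and traces converge in $L^1(\partial\Omega)$; see \cite[Chapter 3]{AFP}. On $\partial K$ the trace of $\1_E$ is the indicator of $\partial^*E$.

Take a smooth cutoff $0\le\eta\le1$, supported in $\{|z|<M\}$ and equal to $1$ on $\{|z|\le M/2\}$, with $|\nabla\eta|\le3/M$. For $f=\eta g_j$, the upper limit of the right side of \eqref{coarea} is at most $\Free+\lambda\Wet+3/M$. Along a diagonal sequence $f\to\1_E$ in $L^1(K,\gamma)$, so $\gamma(E^a)\to y$ for every $a\in(0,1)$. Another application of Fatou's lemma proves \eqref{cap}.

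\subsection{Optimizers}
Let $0<\lambda<1$ and put $\varepsilon=\Psi_0(1,0)$. We first show that $\varepsilon$ controls the shape of $(K,E)$. At the point $(1,0)$, the inequality $1-v\le1-v^2$ on $[0,1]$ gives
\[
\varphi(t)-\Big|\int_K\xi\,d\gamma\Big|\le\frac{\varepsilon}{\lambda x},\qquad B(t,x,y)-\Big|\int_K(\1_E-x)\xi\,d\gamma\Big|\le\varepsilon.
\]
Choose unit vectors $\nu$ and $e$ opposite to these two vector integrals (arbitrary if the integral is zero). Let $H=\{\langle\xi,\nu\rangle<t\}$, and take $H'$ and $\alpha$ from Lemma~\ref{moment}. Then
\begin{align}\label{close}
\int_{K\triangle H}|\langle\xi,\nu\rangle-t|\,d\gamma\le\frac\varepsilon{\lambda x},\qquad \int_{E\triangle(K\cap H')}|\langle\xi,e\rangle-b|\,d\gamma\le\varepsilon,
\end{align}
and $J_\alpha-\alpha\varphi(t)x\ge B(t,x,y)-\varepsilon$.

If $\varepsilon=0$, then $K=H$ and $E=H\cap H'$ up to null sets. We may then take $\alpha=\langle\nu,e\rangle$, and Lemma~\ref{profile} forces $\alpha=\lambda$. So $(K,E)$ is a $\lambda$-wedge.

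Suppose that equality holds in Theorem~\ref{enl} with $r>0$. By \eqref{defU} and continuity, $\mathcal LU(1,0)=0$. Hence $|\nabla t|=|\nabla c|=1$ at that point, and $\varepsilon=0$. This completes the proof of Theorem~\ref{enl}.

We turn to Theorem~\ref{main}. Let $p_\tau$ be the heat kernel of variance $\tau$, and let
\[
m=\mathcal H^{n-1}|_{\partial^*E\cap K}+\lambda\,\mathcal H^{n-1}|_{\partial^*E\cap\partial K}.
\]
Applied to the rescaled sets, \eqref{cap} reads $V(\tau,z)\le\int p_\tau(\xi-z)\,dm(\xi)$. Averaging in $z$, we get $\E\,V(\frac12,X_{1/2})\le\int p_1\,dm=\Free+\lambda\Wet$. The function $V$ is bounded for $\tau\ge\frac12$, so Lemma~\ref{HJB} and It\^o's formula give
\begin{align}\label{defV}
\delta\ \ge\ \frac12\int_0^{1/2}\E\,\Psi_0(1-\theta,X_\theta)\,d\theta.
\end{align}

Below, $C$ denotes constants which depend only on $\lambda$, $\gamma(K)$ and $\gamma(E)$. The process $Y_\theta=(w,y,\nabla w,\nabla y)(1-\theta,X_\theta)$, $0\le\theta\le\frac12$, is a bounded martingale. Bessel's inequality for Hermite polynomials of degrees one and two gives
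\[
\tau|\nabla w|^2+\tfrac12\tau^2\|\nabla^2w\|_{HS}^2\le1,
\]
and the same bound holds for $y$. Therefore $\E|Y_\theta-Y_0|^2\le C\theta$. By \eqref{diff},
\[
\Psi_0=J_\lambda(t,y)-\tau\Big(\frac{\lambda x}{\varphi(t)}|\nabla w|^2+\frac1A|\nabla y-x\nabla w|^2\Big).
\]
This is a smooth function of $(\tau,Y)$. For $\frac12\le\tau\le1$ and $|Y-Y_0|\le1/C$, its first two derivatives are bounded independently of $n$. If $q$ is its gradient in $Y$ at $(1,Y_0)$, then
\[
\Psi_0(1-\theta,X_\theta)\ \ge\ \varepsilon+\langle q,Y_\theta-Y_0\rangle-C|Y_\theta-Y_0|^2-C\theta.
\]
Near $Y_0$ this is Taylor's formula. Away from $Y_0$ it holds after enlarging $C$, because $\Psi_0\ge0$. Taking expectations, we find $\E\,\Psi_0(1-\theta,X_\theta)\ge\varepsilon-C\theta$. Since $\varepsilon\le1$, \eqref{defV} yields
\[
\varepsilon^2\le C\delta.
\]
In particular $\delta=0$ implies $\varepsilon=0$, which settles the equality case. Finally, since $\varphi\le\frac12$, every Borel set $D$ satisfies $\int_D|\langle\xi,e\rangle-b|\,d\gamma\ge\frac12\gamma(D)^2$ for every unit vector $e$ and every $b$. So \eqref{close} implies \eqref{stab}, and Theorem~\ref{main} is proved.

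\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{three}]
Put $x_0=y/\Phi(t)$. The three areas of the $0$-wedge are $J_0$, $\varphi(t)x_0$ and $\varphi(t)(1-x_0)$, and $\Free\ge J_0$ by \eqref{cap}. So this wedge works unless $\Wet<\varphi(t)x_0$ or $\Dry<\varphi(t)(1-x_0)$. Replacing $E$ by $K\setminus E$ exchanges these two cases, so we consider the first one.

By Lemma~\ref{profile} there is $\lambda\in(0,1]$ with $\varphi(t)x(\lambda)=\Wet$, where $x(1)=0$. The $\lambda$-wedge then has the same wetted area as $(K,E)$. By \eqref{cap} its free area is at most $\Free$. Its dry area is $\varphi(t)-\Wet$, which is at most $\Dry$ by the isoperimetric inequality for $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{func}]
Apply Theorem~\ref{main} in $\R^{n+1}$ to the container $K\times\R$ and to the set $E=\{(z,v):z\in K,\ v<\Phi^{-1}(f(z))\}$. Its measure is $y$, and its free and wetted areas are the two integrals in \eqref{trace}. The stated condition on $K$ and $f$ says exactly that this pair is a $\lambda$-wedge. If $x\le y/\Phi(t)$, Lemma~\ref{profile} shows that the maximum in \eqref{B} is attained at some $\alpha\in[0,1]$, and we take $\lambda=\alpha$.
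\end{proof}

\begin{proof}[Proof of Corollary~\ref{joint}]
For (i), write $(s,r)=r_1(\lambda,1)+r_2(1,\lambda)$ with $r_1,r_2\ge0$. Put $K'=K_{\lambda r_1}$ and $L'=L_{r_1}$. Theorem~\ref{enl}, applied to $K\cap L\subset K$, gives $\gamma(K'\cap L')\ge F_\lambda(t+\lambda r_1,c+r_1)$. The isoperimetric inequality gives $\gamma(L')\ge\Phi(c+r_1)$. Now apply Theorem~\ref{enl} to $K'\cap L'\subset L'$ with radius $r_2$, and use the symmetry of $F_\lambda$.

For (ii), take $K=\{g\le0\}$, $E=K\cap\{f\le0\}$, $\lambda=\sqrt{u/v}$, $t=a/\sqrt v$, $c=b/\sqrt u$ and $r=h/\sqrt u$. Then $E_r\cap K_{\lambda r}\subset\{\max(f,g)\le h\}$, and $\lambda$ is the correlation of $\beta_u$ and $\beta_v$.
\end{proof}

\section{Concluding remarks}\label{remarks}

Let us explain where the functions $U$ and $V$ come from. In \cite{BI} the time variable is a spatial coordinate, which suits a half-space. An arbitrary convex set has no preferred direction, so we reveal the Gaussian point $X_1$ gradually. The state is the martingale
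\[
(w,y)=\big(\PP(X_1\in K\mid X_\theta),\ \PP(X_1\in E\mid X_\theta)\big).
\]
Its diffusion coefficients are $m_K/\sqrt\tau$ and $m_E/\sqrt\tau$, where $m_K$ and $m_E$ are the first moments of the rescaled sets. Now forget the sets, and regard these two vectors as controls, subject only to
\[
|m_K|\le\varphi(t),\qquad |m_E-x\,m_K|\le B(t,x,y)\quad\text{for all }x\in[0,1].
\]
The Hamilton--Jacobi--Bellman equation for minimizing a terminal cost is
\[
2\tau\,G_\tau=\inf_{m_K,\,m_E}\big\{G_{ww}|m_K|^2+2G_{wy}\langle m_K,m_E\rangle+G_{yy}|m_E|^2\big\}.
\]
Young's law suggests that $\lambda$-wedges are optimal, and this family is preserved by translations and dilations. Evaluating the two problems on it produces $U$ and $V$. Formula \eqref{hess} shows that, as functions of $(\tau,w,y)$, both solve the equation. Thus the value function $B$ of the one-dimensional problem describes the admissible controls of the $n$-dimensional one.

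Both restrictions in Theorem~\ref{main} are needed. Let $K$ be the complement of a closed slab and let $E$ be one of its two components. The energy is $\lambda I(y)$, whereas $J_\lambda\ge\lambda I(y)+(1-\lambda)J_0$ by concavity. So \eqref{cap} fails without convexity for every $\lambda\in[0,1)$. Next let $-1<\lambda<0$, $K=\{|z_1|<a\}$ and $E=K\cap\{z_2<M\}$. As $M\to\infty$, the two sides of \eqref{cap} tend to $2\lambda\varphi(a)$ and $\lambda\varphi(t)$. Since $2\varphi(a)>\varphi(t)$, the inequality fails for large $M$.

We close with two questions which the argument does not settle. The cases $\lambda=0$ and $\lambda=1$ of \eqref{cap} hold for every probability measure with a log-concave density with respect to $\gamma$. We do not know whether the intermediate cases do, since Lemma~\ref{moment} uses Ehrhard's inequality. Second, let $K^1\supset\dots\supset K^m$ be convex sets of prescribed measures and let $0<r_1<\dots<r_m$. Is $\gamma(\bigcap_j(K^j)_{r_j})$ least when $K^j=H^1\cap\dots\cap H^j$, for half-spaces whose unit normals satisfy $\langle\nu_i,\nu_j\rangle=r_i/r_j$ for $i\le j$? These are the correlations of a Brownian motion at the times $r_j^2$. Theorem~\ref{enl} gives a positive answer for $m=2$.

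\end{document}
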